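# The Funnel of Attraction of Algorithms for Registration of Smooth 3D Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far from the correct position the rigid registration of a scan to a known surface may be started. The usual local analysis gives a radius which tends to zero as the surface approaches one that can slide in itself. We prove bounds in which this conditioning does not occur. The model is a closed surface of bounded size, with reach bounded below. The scan is evenly sampled, lies near the model, and has root mean square noise $\delta$. The initial error is at most $\rho$, where $\rho$ is small but exceeds a multiple of the sample spacing. If the model has bounded derivatives up to order $s\ge2$, then for any fixed $\kappa>0$ the ICP algorithm reaches the residual $(1+\kappa)\delta+\varepsilon$ with $\varepsilon=O(\rho^s)$. The exponent $s$ is optimal. If the model consists of well shaped rational patches, well covered by the scan, every $\varepsilon>0$ is reached from a fixed fraction of the patch size. A regularized Gauss–Newton iteration with helical updates attains the same residuals in at most $80+6\log_2\log_2(1/\varepsilon)$ steps. For every analytic update rule which is not helical, there are examples on which monotone iterations need a power of the condition number. For sufficiently small noise, the results yield global registration with $O(\varepsilon^{-3/s})$ initial positions, and with a number independent of $\varepsilon$ for rational models.

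**Keywords:** rigid registration, ICP algorithm, funnel of attraction, helical motion, slippage, Levenberg–Marquardt method

## 1. Introduction

Before a measured part can be compared with its design, the scan has to be moved onto the model surface. The algorithms used for this task are iterative, so one needs to know how good the initial position must be and how long the iteration will take. Both questions are hardest for a very common kind of shape. Panels, lenses and shafts are close to planes, spheres or other surfaces which can slide in themselves. The objective function then has a long and almost flat valley, and one expects the slightest nonlinearity to create false minima in it. We show that the kinematics of the problem prevents this to a large extent.

***Previous Work.*** The standard methods are the *iterative closest point (ICP) algorithm* of Besl and McKay (1992) and the tangent plane method of Chen and Medioni (1991). Our starting point is their analysis by Pottmann et al. (2006). For small residuals, ICP converges locally with a factor $\cos^2\phi$, where the angle $\phi$ is small if the data can nearly slide along the model. The tangent plane method is a Gauss–Newton iteration, and its steps can be carried out by helical motions (Pottmann et al., 2004). The quadratic convergence results of Pottmann et al. (2006) exclude $\phi=0$. The funnel of attraction is measured there by experiment, as in (Mitra et al., 2004). The usual estimates for Newton-type methods guarantee only a radius proportional to $\sin\phi$. Practical remedies for sliding are discussed by Gelfand et al. (2003) and Tuna et al. (2024).

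For images, the size of the funnel has been related to bandwidth and smoothing by Lefébure and Cohen (2001) and by Vural and Frossard (2013). Kruse et al. (2026) analyze a coarse-to-fine Newton method for volumes in regions of strong concavity. The idea that frequency limits the funnel is thus known. We need a form of it which holds for closest points and is uniform over all degeneracies.

Our tools also have predecessors in optimization. A bound on the linearization error relative to the change of the residual is the *tangential cone condition* of Hanke et al. (1995), which Hanke (1997) applied to the Levenberg–Marquardt method. Regularization by the squared residual is due to Yamashita and Fukushima (2001), and a splitting of singular values appears in (Fan and Yuan, 2005). In these last two papers, the neighborhood of convergence depends on an error bound constant, which plays the role of $\sin\phi$.

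Global optima can be found by branch and bound (Yang et al., 2016). The method of Dym and Kovalsky (2019) reaches an error $\varepsilon^2$ in the mean squared distance with $O(\varepsilon^{-6})$ evaluations. Under nondegeneracy assumptions it needs $O(\log(1/\varepsilon))$, with a constant depending on the instance. It requires no smooth model, whereas we exploit smoothness.

***Contributions and Outline of the Present Paper.*** Under the assumptions on model and sampling listed in Section 3, we prove the following, with constants that do not depend on $\phi$.

1. On a $C^s$ model, ICP turns an initial error $\rho$ into a residual which exceeds $(1+\kappa)$ times the noise by $O(\rho^s)$. On a rational spline model this term disappears once $\rho$ is a small fraction of the patch size.
2. A Levenberg–Marquardt iteration with helical updates does the same in a doubly logarithmic number of steps. For small noise this gives a global algorithm.
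3. The exponent $s$ is optimal. For complete noise-free scans, the worst-case fraction of initial rotations from which ICP reaches residual $\varepsilon$ has the exponent $3/s$.
4. No analytic update rule other than a helical one admits such an iteration bound, if the steps increase neither the objective function nor its tangent plane approximation.

Smoothness alone cannot explain the first result. The polynomial residual $(t(t-\rho),\rho t/10)$ vanishes at $t=0$, yet its norm has a local minimum of about $\rho^2/10$ near $t=\rho$.

Section 2 collects facts from kinematics. Section 3 states the assumptions and proves the estimate on which everything else rests. ICP is treated in Section 4 and Gauss–Newton iteration in Section 5, which contains the main result, Theorem 4. Section 6 gives the lower bounds.

## 2. Helical Motions and the Distance Function of a Surface

***Twists.*** A *twist* $\xi=(\mathbf c,\bar{\mathbf c})\in\mathbb R^6$ represents the velocity field $\bar{\mathbf c}+\mathbf c\times p$. We write $|\xi|$ for its Euclidean norm and $e^{t\xi}$ for the uniform helical motion it generates. Rotations and translations are included. The speed of a point is constant along its path, so
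$$|e^{\xi}p-p|\le 2|\xi|\qquad\text{for }|p|\le 3/2. \tag{1}$$
The group product is smooth in these coordinates. Hence all sufficiently small twists satisfy, with an absolute constant $C$,
$$|\log(e^\zeta e^\xi)-\xi-\zeta|\le C|\xi||\zeta|,\qquad |\log(e^{\zeta}e^{-\xi})|\le2|\zeta-\xi|. \tag{2}$$

***The Signed Distance Function.*** Fix $A\ge1$. The model $\Phi$ is always a closed embedded $C^1$ surface in the unit ball with *reach* at least $1/A$. This means that every point $p$ closer than $1/A$ to $\Phi$ has a unique closest point $\pi p\in\Phi$. We use standard facts from (Federer, 1959, Section 4). The unit normal $\mathbf n$ is Lipschitz with constant $O(A)$. In the tube of radius $1/(2A)$ around $\Phi$, the map $\pi$ is 2-Lipschitz, and the signed distance $d$ is $C^1$ with gradient $\mathbf n(\pi p)$.

***Normal Velocities.*** In this tube put
$$v_\xi(p)=\mathbf n(\pi p)\cdot(\bar{\mathbf c}+\mathbf c\times p).$$
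Since $p-\pi p$ is normal to $\Phi$, we have $v_\xi(p)=v_\xi(\pi p)$. Along a helical path inside the tube,
$$d(e^\xi p)-d(p)=\int_0^1v_\xi(e^{t\xi}p)\,dt. \tag{3}$$
Only the single function $v_\xi$ occurs on the right. If $\Phi$ nearly slides under $\xi$, this function is small, and the nonlinear effects are small with it.

## 3. Problem Formulation and Coherence

The data are a probability measure $\mu$, for instance a finite point cloud with equal weights. We describe them in a *reference position*, such as the true position or a global minimizer, which the algorithms do not know. Other positions are identified with rigid motions $g$. We say that $g$ is *within distance $\rho$* if $g=e^\xi$ with $|\xi|\le\rho$. With $\|\cdot\|$ the norm of $L^2(\mu)$, set
$$r(g)(x)=d(gx),\qquad E(g)=\|r(g)\|,\qquad \delta=E(\mathrm{id}).$$
The Jacobian is $(J_g\eta)(x)=v_\eta(gx)$. An *equilibrium* is a position where the gradient $b=J_g^Tr(g)$ vanishes. We write $J=J_{\mathrm{id}}$ and denote its singular values by $\sigma_1\ge\dots\ge\sigma_6\ge0$. The last one measures resistance to sliding. *No lower bound on it is assumed.*

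The data satisfy the following condition, with a sample spacing $h_0\ge0$.

**(X)** In the reference position, all data points are within $1/(4A)$ of $\Phi$. The distribution $\bar\mu$ of their foot points satisfies $t^2/A\le\bar\mu(B(y,t))\le At^2$ for $y\in\operatorname{supp}\bar\mu$ and $h_0\le t\le1$.

Partial scans and scans with holes are allowed. The upper bound extends, with $4A$ in place of $A$, to all centers and all $t\ge h_0$. The model is of one of two types.

**(S)** *Smooth of order $s\ge2$.* For each $y\in\Phi$, the surface contains a graph over the tangent disc of radius $1/A$ at $y$, and this graph covers $\Phi\cap B(y,1/A)$. Its derivatives up to the integer order $s$ are continuous and bounded by $A$.

**(R)** *Rational with patch size $h\le1$.* The surface is a union of patches $S_j=P_j/D_j$, defined on $[0,1]^2$ by polynomials of degree at most $A$, with $1/A\le D_j\le A$. Each $S_j/h$ is $A$-bi-Lipschitz, and a ball of radius $h$ meets at most $A$ patches. Each patch within distance $h/A$ of $\operatorname{supp}\bar\mu$ has $\bar\mu$-mass at least $h^2/A$.

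In this section, the positive constants $c$ and $C$ depend only on $A$ and $s$.

### 3.1. *Smooth and Rational Models Are Coherent*

For $\ell\le1/(4A)$, let $\Lambda_\xi(x)$ be the Lipschitz constant of $v_\xi$ on $B(x,\ell)$. We call the problem *$(\ell,\gamma)$-coherent* if
$$\ell\,\|\Lambda_\xi\|\le\|J\xi\|+\gamma|\xi|/\ell\qquad\text{for all }\xi. \tag{4}$$
Thus a normal velocity which is small on the data must also vary little near them. We derive (4) by comparison with polynomials.

***Charts.*** We use charts $S_j:[0,1]^2\to\Phi$ with the following properties. The maps $S_j/h$ are $C$-bi-Lipschitz. Their images have bounded overlap, have mass at least $ch^2$ each, and cover all points of $\Phi$ within $ch$ of $\operatorname{supp}\bar\mu$. Moreover,
$$v_\xi\circ S_j=Q/W+Z, \tag{5}$$
where $Q$ is a polynomial of bounded degree, $c\le W\le C$, $|\nabla W|\le C$, and $\|Z\|_{C^1}\le\beta|\xi|$.

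In case (S), choose any $h$ with $Ch_0\le h\le c$, and a maximal $h/4$-separated subset of $\operatorname{supp}\bar\mu$. Take the graphs over tangent squares of side $2h$ centered at its points. The $C^{s-1}$ norm of $v_\xi$ on $\Phi$ is at most $C|\xi|$. Taylor expansion to degree $s-2$ gives (5) with $W=1$ and $\beta=Ch^{s-1}$.

In case (R), assume $Ch_0\le h$ and take the patches within $h/A$ of $\operatorname{supp}\bar\mu$. For $S=P/D$ put $N=h^{-2}\partial_1S\times\partial_2S$. Then (5) holds with
$$Q=\pm D^5N\cdot(\bar{\mathbf c}+\mathbf c\times S),\qquad W=D^5|N|,\qquad\beta=0.$$
The bi-Lipschitz condition gives $c\le W\le C$. The polynomials $D$ and $D\,(S-S(0))/h$ are bounded on the square and have bounded degree. Their derivatives are therefore bounded, and so is $\nabla W$.

***Polynomials Are Controlled by the Data.*** We claim that
$$\max Q^2\le Ch^{-2}\int_{S_j}(Q\circ S_j^{-1})^2\,d\bar\mu. \tag{6}$$
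Inequalities of this kind are familiar for regular measures (Jonsson and Wallin, 1984). Normalize $\max|Q|=1$. As $t\to0$, the area of $\{|Q|\le2t\}$ tends to zero uniformly in $Q$. Otherwise, compactness would give a nonzero polynomial vanishing on a set of positive area.

Divide the square into $n^2$ equal cells, with $n$ so large that every such $Q$ varies by at most $t$ on a cell. A cell meeting $\{|Q|\le t\}$ lies in $\{|Q|\le2t\}$, and its image has mass at most $C(h/n)^2$ if $h_0\le h/n$. The mass carried by $\{|Q|\le t\}$ is thus at most $Ch^2\operatorname{area}\{|Q|\le2t\}$. For a fixed small $t$, this is less than half the mass of the chart, which proves (6).

***Summation.*** By (5) and (6), the Lipschitz constant $L_j$ of $v_\xi$ on the $j$th chart satisfies
$$h^2L_j^2\le Ch^{-2}\int_{S_j}v_\xi^2\,d\bar\mu+C\beta^2|\xi|^2.$$
Let $\ell\le ch$. A segment in $B(x,\ell)$ projects into the charts within $2\ell$ of $\pi x$. Since $v_\xi=v_\xi\circ\pi$, the number $\Lambda_\xi(x)$ is at most twice the largest $L_j$ among these charts. The data points for which a given chart occurs have mass at most $Ch^2$. Integration and bounded overlap give
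$$h\|\Lambda_\xi\|\le C(\|J\xi\|+\beta|\xi|).$$
This is (4) with $\gamma=\beta\ell$, once $\ell\le h/C$. In case (S) we take $h$ to be a fixed multiple of $\ell$. We have proved:

**Proposition 1.** *Assume (X). In case (S), the problem is $(\ell,C\ell^s)$-coherent whenever $Ch_0\le\ell\le1/C$. In case (R) with $Ch_0\le h$, it is $(\ell,0)$-coherent whenever $\ell\le h/C$.*

### 3.2. *Linearization with a Relative Error*

From here through Section 5.2, the problem is $(\ell,\gamma)$-coherent. We fix $0<\kappa\le1$ and $0<\varepsilon\le1/4$ with $\varepsilon\ge\gamma$. For a sufficiently small $\theta\le1/100$, put
$$\Delta=\theta\ell,\qquad\rho=\theta^2\ell.$$
The iterations will start within distance $\rho$. We call a position *acceptable* if
$$E(g)\le(1+\kappa)\delta+\varepsilon. \tag{7}$$

Let $g=e^\xi$ with $|\xi|\le\Delta$, and let $|\eta|\le3\Delta$. By (1), the path $e^{t\eta}gx$, $0\le t\le1$, stays in $B(x,\ell)$. Equations (1), (3) and (4) give
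$$\|J_g\eta-J\eta\|\le2\theta(\|J\eta\|+\gamma),\qquad
\|r(e^\eta g)-r(g)-J_g\eta\|\le\frac{|\eta|}{\ell}(\|J\eta\|+\gamma). \tag{8}$$
The two factors on the right add up to at most $5\theta$. Therefore
$$\|J\eta\|+\gamma\le2\gamma+2\min\{\|J_g\eta\|,\ \|r(e^\eta g)-r(g)\|\}. \tag{9}$$

Now suppose that $g$ is not acceptable, and abbreviate $r=r(g)$ and $E=E(g)$. Then $E>\delta+\gamma$. If either $E(e^\eta g)\le E$ or $\|r+J_g\eta\|\le E$, the right side of (9) is at most $6E$. In both cases,
$$\|r(e^\eta g)-r-J_g\eta\|\le6E|\eta|/\ell. \tag{10}$$
Taking $\eta=-\xi$ in (9) and (10), we obtain
$$\|J\xi\|\le6E,\qquad\|r-J_g\xi\|\le\delta+6\theta E. \tag{11}$$
We have $\delta\le(1-\kappa/2)E$. For $\theta<\kappa/12$ it follows that
$$b\cdot\xi\ge E(E-\delta-6\theta E)>0. \tag{12}$$
Hence *every equilibrium within distance $\Delta$ is acceptable*.

### 3.3. *Comparison Positions*

The reference position may lie far along the valley, while a good position is much nearer. To find one, choose a threshold $\tau>0$. Let $\sigma^+$ be the smallest singular value which is at least $\tau$, or $\infty$ if there is none. Let $\sigma^-$ be the largest one below $\tau$, or $0$ if there is none. Split $\xi=\xi^++\xi^-$ orthogonally along the corresponding singular vectors, and define $\eta$ by $e^\eta g=e^{\xi^-}$.

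By (2), $|\eta|\le2|\xi^+|$. Using (11), and applying (8) at the identity, we get
$$|\eta|\le\min\{2\Delta,\ 12E/\sigma^+\},\qquad E(e^\eta g)\le\delta+\theta\gamma+2\sigma^-\Delta. \tag{13}$$

## 4. The Funnel of the ICP Algorithm

An ICP step replaces $g$ by a motion $g_+$ which minimizes $\int|g_+x-\pi(gx)|^2d\mu$. It never increases $E$. In this section we assume (X) with $h_0\le c$, and constants depend only on $A$.

### 4.1. *A Single Step*

The data within distance $t\ge h_0$ of a line can be covered by $C/t$ balls of radius $2t$. Since $\pi$ is 2-Lipschitz, (X) bounds their mass by $Ct$. The moment of inertia of the data about every line is therefore at least $c$.

This has two consequences. First, the form $|\xi|_M^2=\xi^TM\xi=\int|\bar{\mathbf c}+\mathbf c\times x|^2d\mu$ is comparable to $|\xi|^2$. Second, ICP steps are short. The mean squared displacement under a motion with rotation angle $\omega$ equals the squared displacement of the barycenter plus $4\sin^2(\omega/2)$ times a moment of inertia. For an ICP step it is at most $4E^2$. So the step rotates by at most $CE$, and $g_+=e^\zeta g$ with $|\zeta|\le CE$.

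Suppose $g=e^\xi$ with $|\xi|\le\Delta$ and $E\le\Delta$. The function
$$G(\eta)=\tfrac12\int|e^\eta gx-\pi(gx)|^2d\mu$$
has gradient $b$ at $0$ and gradient zero at $\zeta$. Its Hessian on the segment between them is $M+O(\Delta)$. For small $\theta$ we conclude that
$$M\zeta=-b+O(\Delta|\zeta|),\qquad c|b|\le|\zeta|\le C|b|,\qquad E^2-E_+^2\ge c|\zeta|^2. \tag{14}$$

### 4.2. *ICP Does Not Drift Away*

ICP may take very many steps, so we must show that the error terms in (14) do not accumulate. We bound the length of its path by a gradient inequality, in the manner of Łojasiewicz (see Absil et al., 2005).

Let $g_k=e^{\xi_k}$ be the iterates, with $|\xi_0|\le\rho$. Suppose that $g_0,\dots,g_{n-1}$ are within distance $\Delta$ and are not acceptable. From $(1+\kappa)\delta<E_0\le\delta+2\rho$ we get $E_0\le4\rho/\kappa\le\Delta$. Thus (14) applies to all these steps.

At such an iterate, use (13) with $\tau=\kappa E/(8\Delta)$. Since $\delta+\theta\gamma\le E/(1+\kappa)$, we have $E(e^\eta g)\le(1-\kappa/4)E$. In particular $\eta\ne0$, and $\sigma^+$ is finite. For $\theta\le\kappa/96$, Eq. (10) gives $\|r+J_g\eta\|\le(1-\kappa/8)E$. Hence $b\cdot\eta\le-\kappa E^2/8$, and
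$$|b|\ge\kappa\sigma^+E/96,\qquad\text{where }\ \sigma^+\ge\kappa E/(8\Delta). \tag{15}$$

By (14) and (15), $|\zeta|\le C(E-E_+)/(\kappa\sigma^+)$. All steps with $\sigma^+=\sigma_j$ have $E\le8\Delta\sigma_j/\kappa$, so their decrements $E-E_+$ add up to at most this number. The singular value cancels. Summing over the six values of $j$, we find
$$\sum_{k<n}|\zeta_k|\le C\Delta/\kappa^2. \tag{16}$$

Next, (2) and (14) give
$$|\xi_{k+1}|_M^2\le|\xi_k|_M^2-2b_k\cdot\xi_k+C|\zeta_k|^2+C\Delta^2|\zeta_k|.$$
The second term on the right is negative by (12). We sum, using (16) and $\sum|\zeta_k|^2\le CE_0^2$. As $\Delta\le\theta$,
$$|\xi_n|^2\le C(\rho^2+\Delta^3)/\kappa^2\le C\theta\Delta^2/\kappa^2.$$
For $\theta\le c\kappa^2$ this is at most $\Delta^2$. By induction, the iterates stay within distance $\Delta$ until one is acceptable. Until then, (14) and (15) also give $E^2-E_+^2\ge c\kappa^4E^4/\Delta^2$, and thus $E_k^2\le C\Delta^2/(\kappa^4k)$. This establishes the following result.

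**Proposition 2.** *Assume $(\ell,\gamma)$-coherence and (X) with $h_0\le c$. Let $\theta$ be sufficiently small in terms of $A$ and $\kappa$. Started within distance $\theta^2\ell$, ICP reaches an acceptable position in at most $1+C\Delta^2/(\kappa^4\varepsilon^2)$ steps.*

## 5. Gauss–Newton Iteration with Helical Updates

We consider the following regularized tangent plane method, which we call *helical LM*. At a position with residual $E>0$, compute the twist $\zeta$ which minimizes
$$m(\zeta)^2=\|r+J_g\zeta\|^2+(E/\Delta)^2|\zeta|^2, \tag{17}$$
and put $g_+=e^\zeta g$. A step requires one *sweep* of closest point computations over the data and the solution of a $6\times6$ linear system. In Sections 5.1 and 5.2 all constants are absolute.

### 5.1. *A Single Step*

Let $g=e^\xi$ be within distance $\Delta$ and not acceptable. Put $u=|\xi|/\Delta$ and $z=\delta/E$. We have $m(\zeta)\le m(0)=E$, so (10) applies to $\zeta$, and
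$$|\zeta|\le\Delta\,m(\zeta)/E,\qquad E_+\le(1+6\theta)\,m(\zeta). \tag{18}$$

We compare $\zeta$ with two other twists. The first is $-\xi$. By (11), $m(-\xi)\le(u+z+6\theta)E$. Since $\zeta$ minimizes the quadratic function (17), we also have $m(-\xi)\ge E|\xi+\zeta|/\Delta$. Therefore
$$E_+\le(u+z+20\theta)E,\qquad|\xi+\zeta|/\Delta\le u+z+6\theta. \tag{19}$$

The second is the twist $\eta$ of (13), with $\tau=E/\Delta$. If $E(e^\eta g)\le E$, then (10) gives
$$m(\zeta)\le E(e^\eta g)+(1+6\theta)E|\eta|/\Delta.$$
If $E(e^\eta g)>E$, this inequality holds trivially. Introduce seven *levels*, $\lambda_j=\sigma_j\Delta$ for $j\le6$ and $\lambda_7=\delta+\varepsilon$. The closeness of $E$ to a level is measured by
$$w=w(E)=\max_j\,\min\{\lambda_j/E,\ E/\lambda_j\}\le1,$$
where a zero level contributes $0$. Inserting (13), we obtain $m(\zeta)\le(1+2+13)\,wE$. By (18),
$$|\zeta|\le16\,w\Delta,\qquad E_+\le17\,wE. \tag{20}$$

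From (19) and (20), $|\xi+\zeta|/\Delta\le u+z+\min\{6\theta,16w\}$. The error in (2) adds at most $C\theta w$. Hence, with an absolute constant $C_1$,
$$u_+\le u+z+C_1\sqrt{\theta w}. \tag{21}$$

### 5.2. *The Number of Steps*

***The Residual Is Halved.*** If a sequence $E_k$ is at least halved in each step, it is near any one level only briefly. Summing two geometric series for each level gives
$$\sum_k\sqrt{w(E_k)}\le\frac{14}{1-2^{-1/2}}<48. \tag{22}$$
Put $t_0=21\theta+48C_1\sqrt\theta$ and $t_{k+1}=t_k+z_k$. Choose $\theta$ so small that $t_0\le\kappa^2/28$, and start with $u_0\le\theta$. We claim that, if none of $g_0,\dots,g_n$ is acceptable, then
$$u_n+20\theta\le t_n\le7t_0/\kappa,\qquad E_k\le E_{k-1}/2\quad(1\le k\le n). \tag{23}$$

The claim holds for $n=0$. Suppose it holds for all smaller indices. Then $u_k\le1$ for $k<n$, so Section 5.1 applies to these steps. Equations (21) and (22) give $u_n+20\theta\le t_n$.

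By (19), $E_k\le t_kE_{k-1}$ for $1\le k\le n$. This implies $z_{k-1}\le t_kz_k$, and so
$$t_k(1-z_k)\le t_{k-1}.$$
Since $g_n$ is not acceptable, $1-z_n\ge\kappa/2$. Thus $t_n\le14t_0/\kappa^2\le1/2$, and the $n$th step halves the residual. It follows that $z_k\le2^{k-n}$ for $k<n$. Consequently
$$t_n\le\frac{2t_0}{\kappa}\prod_{i\ge1}(1-2^{-i})^{-1}\le\frac{7t_0}\kappa,$$
which completes the induction.

***Between Two Levels, Convergence Is Quadratic.*** Until an acceptable position is reached, we have $E>\lambda_7\ge\varepsilon$. The levels cut $(\lambda_7,\infty)$ into at most six bounded intervals $(\lambda^-,\lambda^+]$, all with $\lambda^+\le2\Delta\le1$, and one unbounded interval. In a bounded interval, (20) reads
$$E_+\le17\max\{\lambda^-,\ E^2/\lambda^+\}.$$
After six halvings, $17E/\lambda^+\le1/2$. Each further step replaces this number by at most its square, until $E\le17\lambda^-$. This takes at most $1+\log_2\log_2(1/\varepsilon)$ steps, and five more halvings leave the interval. In the unbounded interval, $E_+\le17\lambda^-$ holds at once, so six steps suffice. Adding up, we arrive at:

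**Proposition 3.** *Assume $(\ell,\gamma)$-coherence, and let $\theta$ be sufficiently small in terms of $\kappa$. Started within distance $\theta^2\ell$, helical LM with $\Delta=\theta\ell$ reaches an acceptable position in at most $80+6\log_2\log_2(1/\varepsilon)$ steps.*

### 5.3. *Conclusions on the Size of the Funnel*

Fix $\theta$ as required by Propositions 2 and 3, and put $K=1/\theta$. For a given $\rho$, Proposition 1 supplies coherence with $\ell=K^2\rho$. Together with (12), this proves our main result.

**Theorem 4.** *Given $A$, $s$ and $0<\kappa\le1$, there are constants $C$ and $K$ with the following property. Assume (X), let $0<\varepsilon\le1/4$ and $\rho>0$, and suppose that either*

- *the model is of type (S), $Ch_0\le\rho\le1/C$ and $\varepsilon\ge C\rho^s$, or*
- *the model is of type (R) and $Ch_0\le\rho\le h/C$.*

*Then the inequality $E\le(1+\kappa)\delta+\varepsilon$*

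*(a) holds at every equilibrium within distance $\rho$;*

*(b) is reached by ICP, from every position within distance $\rho$, in at most $1+C(\rho/\varepsilon)^2$ steps;*

*(c) is reached by helical LM with $\Delta=K\rho$, from every such position, in at most $80+6\log_2\log_2(1/\varepsilon)$ steps.*

Neither algorithm needs to know $\delta$ or the singular values. For helical LM, one keeps the best iterate.

*Remark 5.* In case (R) with $\delta=0$, we may let $\varepsilon\to0$. By (16), (20) and (22), both iterations have finite length. They therefore converge to an exact fit $e^\xi$ within distance $\Delta$, and (9) gives $J\xi=0$. If $\sigma_6>0$, however small it may be, the funnel of the true position thus contains a ball of radius $h/C$.

### 5.4. *Global Registration*

From now on, constants may also depend on $\kappa$. Let $\rho$ be as in Theorem 4, and assume in addition that the data lie within $\rho^2$ of $\Phi$ in the reference position. We construct $O(\rho^{-3})$ initial positions, one of which is within distance $\rho$. The construction places a triangle of data points on the model, a device also used by Chen et al. (1999).

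Pick a data point $x_1$. Among the data in the closed ball $B(x_1,2\rho)$, let $x_2$ be farthest from $x_1$, and let $x_3$ be farthest from the line $x_1x_2$. The ball has mass at least $\rho^2/A$. The part of it within $t\rho\ge h_0$ of a line has mass at most $Ct\rho^2$. Hence the triangle has base and height at least $c\rho$.

In the reference position, its vertices are within $C\rho^2$ of the tangent plane at $\pi x_1$. An orthonormal frame attached to the triangle is therefore within $C\rho$ of a frame at a point of $\Phi$ whose third vector is $\pm\mathbf n$. By the reach bound, these frames have a $\rho$-net with $O(\rho^{-3})$ elements. Move the frame of the triangle to each element of the net. One of the resulting positions is within distance $C\rho$. Replacing each position by a bounded number of neighbors reduces this distance to $\rho$.

We now run helical LM from all these positions for the number of steps in Theorem 4(c), and return the best iterate found.

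**Corollary 6.** *Under the assumptions of Theorem 4, let the data lie within $\rho^2$ of $\Phi$ in the reference position. Then a position with $E\le(1+\kappa)\delta+\varepsilon$ can be found without an initial guess in $O(\rho^{-3}\log\log(1/\varepsilon))$ sweeps. For small $\varepsilon$ and the largest permitted $\rho$, this is*
$$O\big(\varepsilon^{-3/s}\log\log(1/\varepsilon)\big)\ \text{ in case (S)},\qquad O\big(h^{-3}\log\log(1/\varepsilon)\big)\ \text{ in case (R)}.$$

## 6. Examples and Lower Bounds

All examples have continuous noise-free data, so that $h_0=\delta=0$.

### 6.1. *The Exponent $s$*

Take a torus of revolution inside the unit ball, centered at the origin, with longitude $\psi$. For a large integer $L$, put $a=L^{-s}$ and $f(t)=\cos2t+\cos t$. Let $\Phi$ be the normal graph of $af(L\psi)$ over the torus, and let $\mu$ be the image of normalized area. Conditions (S) and (X) hold with $A$ independent of $L$.

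Consider the rotation by the angle $t/L$ about the axis, followed by $e^{a\eta}$, where $\eta$ is orthogonal to the twist of this rotation. The pairs $(\eta,t)$ are local coordinates for positions. As $aL\to0$, the signed distances in this position are
$$a\,[\,v^0_\eta+f(L\psi)-f(L\psi+t)+o(1)\,].$$
Here $v^0_\eta$ is the normal velocity on the torus, which contains only the frequencies $0$ and $1$ in $\psi$. Uniformly for bounded $(\eta,t)$, it follows that
$$E^2/a^2\longrightarrow\|v^0_\eta\|^2+(1-\cos2t)+(1-\cos t).$$
The torus slides only about its axis, so the first term is positive definite in $\eta$. The limit has a strict local minimum with value $2$ at $(0,\pi)$. By uniform convergence, $E$ has local minimizers whose coordinates tend to this point. This shows:

**Proposition 7.** *For each $s\ge2$, there are noise-free problems of type (S), with fixed $A$ and $\rho\to0$, which have a local minimizer within distance $\rho$ with $E\ge c\rho^s$.*

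### 6.2. *The Fraction of Successful Initial Positions*

Let $\mu$ be the normalized area measure of a model of type (S). Start ICP from a uniformly random rotation about the barycenter. With probability at least $c\rho^3$, this position is within distance $\rho$. By Theorem 4, ICP reaches $E\le\varepsilon$ with probability at least $c\varepsilon^{3/s}$.

For the converse, let $L$ be large and even. We need a real spherical harmonic $f$ of degree $L$ and mean square $1$ such that $\max|f|\le C\sqrt{\log L}$ and
$$\Gamma(R):=\langle f,f\circ R\rangle=\frac{\sin((L+\frac12)\omega)}{(2L+1)\sin(\omega/2)}+o(1), \tag{24}$$
uniformly over rotations $R$, where $\omega\in[0,\pi]$ is the angle of $R$.

Choose $f$ uniformly from the unit sphere of the $(2L+1)$-dimensional space of such harmonics. As a function of $f$, the number $\Gamma(R)$ is 2-Lipschitz, and its mean is the normalized character displayed in (24). A value $f(y)$ is $\sqrt{2L+1}$-Lipschitz with mean zero. By Lévy's inequality (Ledoux, 2001), a 1-Lipschitz function on this sphere deviates from its mean by more than $t$ with probability at most $2e^{-cLt^2}$. Take $t=C\sqrt{(\log L)/L}$. Both $\Gamma$ and $f$ have Lipschitz constants polynomial in $L$, so a union bound over nets of polynomial size yields the required $f$.

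Let $\Phi$ be the surface $(1+af(y))\,y$, $|y|=1$, with $a=L^{-s}(\log L)^{-1/2}$. Its barycenter is the origin, because $f$ is even. Bernstein's inequality $\|f\|_{C^j}\le C_jL^j\max|f|$ shows that $af$ is bounded in $C^s$ and tends to zero in $C^1$. After scaling by $1/2$, which we suppress, (S) and (X) hold with fixed $A$.

Consider a position $x\mapsto Rx+\mathbf t$ with $E=O(a)$. Comparison with the sphere shows $\mathbf t=o(1)$. The signed distances are then
$$(1+o(1))\big(af(y)-af(Ry)+\mathbf t\cdot Ry\big)+o(|\mathbf t|).$$
Harmonics of degrees $L$ and $1$ are orthogonal, so
$$E^2=(1+o(1))\big(2a^2(1-\Gamma(R))+|\mathbf t|^2/3\big).$$

The fraction in (24) is at most $\pi/(2L\omega)$ in absolute value. For large $L$, it is below $-0.21$ on the shell $4.4\le L\omega\le4.6$. An initial rotation with $L\omega\ge20$ therefore has $E^2\le2.2a^2$, while every position on the shell has $E^2\ge2.4a^2$. ICP cannot land on the shell, because it does not increase $E$. It cannot jump across either, because each step rotates by $O(a)=o(1/L)$. So it remains in the region $L\omega>4.6$, where $E\ge a$. The other initial rotations have probability $O(L^{-3})$. Taking $\varepsilon=a/2$, we obtain:

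**Proposition 8.** *Consider complete noise-free scans of models of type (S), with ICP started from a uniformly random rotation about the barycenter. The probability of reaching $E\le\varepsilon\le1/4$ is always at least $c\varepsilon^{3/s}$. For a sequence of models with fixed $A$ and $\varepsilon\to0$, it is at most $C\varepsilon^{3/s}(\log(1/\varepsilon))^{3/(2s)}$.*

### 6.3. *Helical Updates Are Necessary*

An *update rule* is a real-analytic map $\Psi$ from small twists to motions, with $\log\Psi(\zeta)=\zeta+O(|\zeta|^2)$. We call it *helical* if $\log\Psi(\zeta)$ is always parallel to $\zeta$. Otherwise, let $k\ge2$ be the lowest degree in which the Taylor term $T_k(\zeta)$ of $\log\Psi$ is not always parallel to $\zeta$. The common rule which rotates by $\mathbf c$ and then translates by $\bar{\mathbf c}$ has $T_2=(0,-\frac12\mathbf c\times\bar{\mathbf c})$, and thus $k=2$.

An iteration $g_+=\Psi(\zeta)g$ is *monotone* if each step satisfies $\|r+J_g\zeta\|\le E$ and $E_+\le E$. This includes damped Gauss–Newton, Levenberg–Marquardt and trust region steps, whenever they are accepted only upon descent.

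Suppose $\Psi$ is not helical. Choose a unit twist $\xi_0$ with $\mathbf c\cdot\bar{\mathbf c}\ne0$ and with $T_k(\xi_0)$ not parallel to $\xi_0$. For small $t$, the component of $\log\Psi(t\xi_0)$ orthogonal to $\xi_0$ has norm at least $c|t|^k$. In this subsection, constants may depend on the construction, but not on the parameter $a$ below.

Let $\Phi_0$ be a smooth closed surface inside the unit ball which contains an open piece of a helicoid invariant under $\xi_0$. Let $\Omega$ be a closed disc in this piece. The only twists tangent to a helicoid are the multiples of its generating twist (Pottmann and Wallner, 2001). Choose a smooth function $f$ on $\Phi_0$ whose derivative $\partial_{\xi_0}f$ along the helices differs on $\Omega$ from every normal velocity of $\Phi_0$. This is possible because the latter form a space of finite dimension. Let $\Phi_a$ be the normal graph of $af$, and let the data be the image of normalized area on $\Omega$.

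Near $\Omega$, the normal velocity of $\xi_0$ on $\Phi_a$ is $-a\,\partial_{\xi_0}f+O(a^2)$ in the $C^1$ norm. That of a twist $\eta\perp\xi_0$ differs by $O(a|\eta|)$ from its value on $\Phi_0$. For $\xi=t\xi_0+\eta$ and small $a$, both $\|J\xi\|$ and the $C^1$ norm of $v_\xi$ near the data are therefore comparable to $a|t|+|\eta|$.

Hence $\sigma_6$ is comparable to $a$, and the problems are $(\ell,0)$-coherent with a fixed $\ell$. By (8), there is a fixed neighborhood of the identity in which $E(e^\xi)$ is comparable to $a|t|+|\eta|$, and $\|J_g\zeta\|$ is comparable to $\|J\zeta\|$ for all $\zeta$.

Start at $e^{\rho\xi_0}$, with a small fixed $\rho$. We claim that all iterates of a monotone iteration have the form $g_i=e^{t_i\xi_0+\eta_i}$ with $a|t_i|+|\eta_i|\le Ca\rho$. At such an iterate, monotonicity gives $\|J_g\zeta\|\le2E_0$. So $\zeta=t\xi_0+\eta$ with $t=O(\rho)$ and $\eta=O(a\rho)$. For small $\rho$, the next iterate is still in the neighborhood above. The inequality $E_{i+1}\le E_0$ then proves the claim for it, with the same constant.

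From $\Psi(\zeta)=g_{i+1}g_i^{-1}$ we now obtain
$$\log\Psi(t\xi_0)=(t_{i+1}-t_i)\,\xi_0+O(a).$$
The orthogonal component forces $|t|^k\le Ca$. The parallel component then gives $|t_{i+1}-t_i|\le Ca^{1/k}$. As long as $t_i\ge\rho/2$, the residual is at least a fixed multiple of $a$. Comparing with Proposition 3, we have proved:

**Theorem 9.** *For every update rule $\Psi$ which is not helical, there is a family of smooth noise-free problems, with $\sigma_6$ comparable to $a\to0$ and a common initial position, on which every monotone iteration using $\Psi$ needs at least $ca^{-1/k}$ steps to reach $E\le ca$. Helical LM, with a fixed $\Delta$, reaches this residual from the same position in $O(\log\log(1/a))$ steps.*

## 7. Conclusion and Future Research

For evenly sampled scans of smooth or rational models, the distance from which registration reaches a given residual can be bounded in terms of regularity or patch size, whatever the tendency of the model to slide. For smooth models, the resulting exponents are the best possible for ICP. Sliding need not slow down Gauss–Newton iteration either, provided that its steps are regularized and carried out by helical motions.

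The guarantees concern the residual. With noisy data on a nearly sliding model, the position itself remains poorly determined. We have not optimized the constants $C$ and $K$, and their practical size should be examined by experiment. Models with sharp edges, outliers, and the simultaneous registration of several scans are not covered. For random noise, it would also be desirable to reach the statistical accuracy of the least squares minimizer from a funnel of the same size.
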